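# Limited Rounds of Adaptivity Suffice for Every Symmetric Coin Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal, Assadi and Khanna (2017) showed that the $k$ most biased of $n$ coins can be found with optimal worst-case query complexity in $\log^* n$ rounds of adaptivity. We ask which feature of their problem makes so few rounds possible, and we show that symmetry is enough.

Suppose that every coin takes its bias from a known list of constant size, with gaps of order $\Delta$. This includes the standard model of noisy bits. Consider any problem that is invariant under renaming the coins and has a fully adaptive algorithm with $T$ tosses. We solve it in $r+1$ rounds with $O(T+n\,\mathrm{ilog}^{(r)}(n)/\Delta^2)$ tosses, where $\mathrm{ilog}^{(r)}$ is the $r$-fold iterated logarithm. The error probability increases by an arbitrarily small constant. In particular, for fixed biases, **$\log^* n$ rounds match full adaptivity on every symmetric problem**.

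If the answer depends only on the number of coins of each type, then $r$ rounds suffice for the same bound. We prove that both tradeoffs are tight for every fixed $r\ge2$, so general symmetric problems need exactly one more round than counting problems. Without symmetry, polynomially many rounds can be necessary.

**Keywords:** Limited adaptivity, Biased coins, Noisy query complexity, Symmetric problems, Multi-armed bandits

## 1. Introduction

An active learner saves queries by reacting to feedback, but each reaction costs a round of waiting. The tradeoff between queries and rounds is usually studied one problem at a time. One first determines the fully adaptive query complexity, and then designs a procedure that attains it in few rounds.

A striking example is due to Agarwal et al. (2017). Given $n$ coins with a gap $\Delta$ between the $k$-th and $(k+1)$-th largest biases, they find the top $k$ coins in $r$ rounds with $O\big(n(\log k+\mathrm{ilog}^{(r)}(n))/\Delta^2\big)$ tosses. The first term is the fully adaptive cost. The second is a charge for the limit on rounds, and it does not depend on $k$.

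This suggests that the charge may not depend on the task at all. A learner might want to estimate the number of heavy coins, or list them with a prescribed number of mistakes of each kind. It might want a subset of a given purity, or a split into balanced groups. Which of these is wanted might even depend on the input. Is the same charge enough for all such tasks?

We show that it is, for every task that treats the coins symmetrically, when the biases come from a known finite list. We do not need to know the query complexity of the task or anything about its optimal algorithm. Our procedure, SIMULATE-AND-MATCH, takes an arbitrary adaptive algorithm as a black box and works in three phases:

1. It spends $r$ rounds labeling the coins and estimating how many there are of each type.
2. It runs the adaptive algorithm on an *imaginary* input with these counts, which costs no tosses.
3. It spends one more round matching real coins to imaginary ones, so that the imaginary run is distributed almost like a real one.

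The difficulty is in the last phase. With $O(n)$ tosses, a constant fraction of the coins will be misclassified, while an arbitrary problem may be sensitive to a single mistake. We therefore compensate for the mistakes in expectation and repair the visible discrepancies with a small stock of coins whose types are known. We then prove that the remaining error is hidden by the uncertainty that the adaptive algorithm itself must have.

The last round is not needed for counting problems, and Agarwal et al. do not need it for the top $k$ coins. We prove that it is needed in general. We also show that the conclusion fails badly without symmetry. Table 1 summarizes the results.

**Table 1:** Rounds and queries at constant error. $T$ is the cost of a fully adaptive algorithm. Rows without $\Delta$ have constant noise.

| | Problem | Rounds | Queries |
|---|---|---|---|
| Goyal and Saks (2010) | OR | $\Omega(\log^* n)$ needed | $O(n)$ |
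| Agarwal et al. (2017) | Top $k$ coins | $r$ | $O(n(\log k+\mathrm{ilog}^{(r)}(n))/\Delta^2)$ |
| Cohen-Addad et al. (2020) | Maximum | $\log_b^* n+4$ | $O(n\log b)$ |
| This paper | Every counting problem | $r$ | $O(T+n\,\mathrm{ilog}^{(r)}(n)/\Delta^2)$ |
| This paper | Every symmetric problem | $r+1$ | $O(T+n\,\mathrm{ilog}^{(r)}(n)/\Delta^2)$ |
| This paper | A symmetric problem with $T=O(n\,\mathrm{ilog}^{(r+1)}(n))$ | $r+1$ | $\Omega(n\,\mathrm{ilog}^{(r)}(n))$ |
| This paper | A non-symmetric problem with $T=O(n)$ | $o(n^{1/4})$ | $\Omega(n\log n)$ |

### 1.1. Related Work

Coins of two known types include the noisy decision tree model of Feige et al. (1994), who determined the adaptive query complexity of total symmetric Boolean functions. Gu et al. (2025, 2026) give sharp bounds for threshold and counting, and lower bounds for more general functions. Newman (2004) asked whether OR can be computed with $O(n)$ queries in a constant number of rounds. Goyal and Saks (2010) showed that $\Omega(\log^* n)$ rounds are needed.

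The closest work is that of Agarwal et al. (2017), together with the later tradeoffs of Jin et al. (2019) for top-$k$ arm identification and of Cohen-Addad et al. (2020) for maximum, threshold and top-$k$. These papers treat particular problems. Their algorithms tolerate unknown biases or adversarial noise, so our theorem does not subsume them. Our model does contain the heavy and light coins used in the lower bound of Agarwal et al. To our knowledge, no round bound covering all symmetric problems was known even for noisy bits.

Multistage procedures for support recovery are studied by Malloy and Nowak (2014) and by Xing and Fellouris (2022). Lee and Valiant (2021) estimate the fraction of heavy coins in an infinite population. Tuynman and Degenne (2025) give instance-dependent batch bounds for fixed-confidence pure exploration.

We borrow several ideas. The tower schedule in Lemma 4 is the aggressive elimination of Agarwal et al. Using a rough estimate to tune a debiased count, as in Lemma 5, resembles the approach of Lee and Valiant. Lemma 6 is a variant of the technique of revealing free information to simplify a posterior (Feige et al., 1994; Gu et al., 2025). The round-by-round estimate in Claim 4 is in the spirit of Goyal and Saks. Section 3 combines pointer chasing with a code, as Canonne and Gur (2017) do in property testing.

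### 1.2. Notation

Let $\mathrm{ilog}^{(0)}(n)=n$ and $\mathrm{ilog}^{(r)}(n)=\max\{\ln \mathrm{ilog}^{(r-1)}(n),1\}$. Let $\log^* n$ be the least $r\ge1$ with $\mathrm{ilog}^{(r)}(n)=1$. When $r$ is understood, we write
$$\Lambda_j=\mathrm{ilog}^{(r+1-j)}(n)\qquad(1\le j\le r+1).$$

For $x\in[q]^n$ and a permutation $\pi$ of $[n]$, let $(x\circ\pi)_i=x_{\pi(i)}$. The *histogram* $h$ of $x$ is given by $h_a=|\{i:x_i=a\}|$. The set of inputs with histogram $h$ is $\Omega_h$. We write $\Pr_h$ and $\mathbb E_h$ when the input $X$ is uniform on $\Omega_h$. Distance between distributions means total variation distance.

## 2. Solving Symmetric Coin Problems

Fix constants $q\ge2$ and $\beta\in(0,1/2)$. We are given biases $p_1,\dots,p_q\in[\beta,1-\beta]$ with
$$\Delta\le|p_a-p_b|\le\Delta/\beta\qquad(a\ne b).$$
The gap $\Delta$ may depend on $n$. The unknown input is $x\in[q]^n$, and coin $i$ has *type* $x_i$ and bias $p_{x_i}$. In each round, an algorithm chooses a multiset of tosses using the outcomes of earlier rounds. Its query complexity is its worst-case number of tosses.

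A *problem* assigns to each $x$ a set $\mathrm{Sol}(x)$ of correct answers within a finite set $\mathcal O$. A promise is expressed by setting $\mathrm{Sol}(x)=\mathcal O$ on inputs that violate it. A *$\delta$-error* algorithm is correct with probability at least $1-\delta$ on every input.

The problem is *symmetric* if for each permutation $\pi$ there is a map $\phi_\pi:\mathcal O\to\mathcal O$ that sends $\mathrm{Sol}(x\circ\pi)$ into $\mathrm{Sol}(x)$ for all $x$. For example, when answers are sets of coins, one takes $\phi_\pi(S)=\pi(S)$. It is a *counting problem* if $\mathrm{Sol}(x)$ depends only on the histogram of $x$.

### 2.1. A Limited-Adaptivity Algorithm for Every Symmetric Problem

Our main result is the following.

**Theorem 1** *Fix $\varepsilon>0$. Suppose that a symmetric problem has a fully adaptive $\delta$-error algorithm with $T$ tosses. Then for every $r\ge1$ it has an $(r+1)$-round $(\delta+\varepsilon)$-error algorithm with*
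$$O\Big(T+\frac{n}{\Delta^2}\cdot\mathrm{ilog}^{(r)}(n)\Big)\tag{1}$$
*tosses. For a counting problem, $r$ rounds suffice. The hidden constant depends only on $q$, $\beta$ and $\varepsilon$.*

**Corollary 2** *In the setting of Theorem 1, if $T\ge n/\Delta^2$, then $O(T)$ tosses in $\log^* n$ rounds suffice. If $\Delta$ is a constant, then for every $T\ge1$, $O(T)$ tosses in $\log^*(\min\{n,T\})$ rounds suffice.*

Both follow from a statement that does not mention any problem. The *transcript* of an algorithm consists of its queries, their outcomes and its answer.

**Theorem 3** *Fix $\varepsilon>0$. For every algorithm $\mathcal A$ with $T$ tosses and every $r\ge1$, there is an $(r+1)$-round algorithm with query complexity (1) that outputs a transcript $\tau$ after round $r$ and a permutation $\pi$ after round $r+1$, with the following guarantee. For every input $x$, with histogram $h$, the law of $(\tau,x\circ\pi)$ is within distance $\varepsilon$ of the law of (transcript of $\mathcal A$ on $X$, $X$) under $\Pr_h$.*

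**Proof** [of Theorem 1 and Corollary 2] The answer $o$ in $\tau$ lies in $\mathrm{Sol}(x\circ\pi)$ with probability at least $1-\delta-\varepsilon$. Output $\phi_\pi(o)$. For a counting problem, output $o$ after round $r$. This proves Theorem 1.

For the corollary, take $r=\log^* n-1$, so that $\mathrm{ilog}^{(r)}(n)\le e$. (Bounded $n$ takes one round, as explained below.) It remains to replace $n$ by $T$ when $T<n$.

Let $\mathcal A'$ act on $T$ coins by running $\mathcal A$, using its own $j$-th coin for the $j$-th distinct coin that $\mathcal A$ requests, and outputting the transcript of $\mathcal A$. Apply Theorem 3 to $\mathcal A'$ on a uniformly random set of $T$ real coins. This matches each requested coin with a real coin. Match the others uniformly at random. In the ideal law, each newly requested coin is a uniformly random unused real coin, which is exactly a run of $\mathcal A$ on a uniformly permuted input. ∎

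#### 2.1.1. ALGORITHM

A *test of strength* $s\ge1$ tosses a coin $\lceil2(s+1)/\Delta^2\rceil$ times and returns the type whose bias is nearest to the empirical mean. By Hoeffding's inequality it errs with probability at most $e^{-s}$. We measure cost in *units* of $1/\Delta^2$ tosses, so this test costs $O(s)$ units.

If $n$ is bounded, we can learn $x$ in one round with error $\varepsilon$, choose $\pi$ uniformly, and simulate $\mathcal A$ on $x\circ\pi$. We therefore assume that $n$ is large. We may also assume $r\le\log^* n$. For the rest of Section 2.1 and in the appendices, hidden constants depend only on $q$ and $\beta$, and $o(1)$ terms are uniform in $T,\Delta,r$ and $x$.

The first $r$ rounds use two subroutines, whose proofs are in Appendix B.

**Lemma 4 (Labeling)** *For $\eta\in(0,1)$, there is an $r$-round algorithm LABEL$(\eta)$ that outputs a label in $[q]$ for each coin, and a $q\times q$ stochastic matrix $M$. The matrix is determined by a part of round one called the pilot, which is "good" with probability $1-o(1)$. Conditioned on any good pilot:*

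1. *the labels are independent, and a coin of type $b$ gets label $a$ with probability $M(b,a)$;*
2. *$M(b,a)=O(\eta(h_a+1)/n)$ for all $b\ne a$;*
3. *the expected cost is $O(n(\ln(1/\eta)+\mathrm{ilog}^{(r)}(n)))$ units.*

**Lemma 5 (Counting)** *Let $\eta$ be smaller than a suitable constant. From the output of LABEL$(\eta^3)$ one can compute a histogram $\hat h$ such that, conditioned on a good pilot, with probability $1-O(\eta)$,*
$$(\hat h_a-h_a)^2\le\eta(h_a+1)\quad\text{for all }a.\tag{2}$$

Next we put the knowledge of an adaptive algorithm into a standard form. A *view* is a finitely valued random variable $\tau$ whose law has the form
$$\Pr(\tau\mid x)=\alpha(\tau)\prod_{i=1}^n L_i^\tau(x_i)\qquad\text{for all }x\in[q]^n,$$
with every $L_i^\tau(a)>0$. The transcript of any randomized algorithm is a view: take $L_i^\tau(a)$ to be the probability of the outcome sequence of coin $i$ under bias $p_a$. The *spread* of coin $i$ is $\sigma_i=\ln(\max_a L_i^\tau(a)/\min_a L_i^\tau(a))$.

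A *class* is a pair $c=(s,a)$, where $a\in[q]$ and $s=s(c)$ is a positive integer called its *depth*. Put $\lambda_c(a)=1$ and $\lambda_c(b)=e^{-s}$ for $b\ne a$. A view is *tagged* if it assigns a class $c_i$ to each coin $i$ and one can take $L_i^\tau=\lambda_{c_i}$.

For a tagged view, let $m_c$ be the number of coins in class $c$. The *table* $Y$ has one *cell* $(c,b)$ for each class and type, and $Y_{cb}$ is the number of coins of class $c$ and true type $b$. Its row sums are the $m_c$, and its column sums form the histogram.

**Lemma 6 (Tagging)** *(a) Let $\tau$ be a view, and let $s_i\ge\sigma_i+\ln q$ be integers determined by $\tau$. Given $x$ and $\tau$, one can sample tags $a_1,\dots,a_n$ such that $\tau$ together with the tags is a tagged view with classes $(s_i,a_i)$. Moreover, $\Pr(a_i\ne x_i\mid x,\tau)\le qe^{\sigma_i-s_i}$.*

*(b) The transcript of an algorithm with $T$ tosses satisfies $\mathbb E\sum_i\sigma_i=O(n+\Delta^2T)$ on every input.*

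The proof is in Appendix A. Let $K$ be a sufficiently large constant, depending on $q,\beta,\varepsilon$, and set
$$D=\Big\lceil K\Big(1+\frac{\Delta^2T}{n}\Big)\Big\rceil,\quad \rho=\frac{e^{-4D}}{4qKD},\quad \eta=\frac{\rho}{K^2},\quad w=\lceil n^{2/3}\rceil,\quad B=\frac{8Dn}{\ln n}.$$
Note that $\ln(1/\eta)=O(D)$. Let $\mathcal C$ be the set of cells whose class has depth at most $\ln n$, so $|\mathcal C|\le q^2\ln n$.

---

**Algorithm 1** SIMULATE-AND-MATCH

**1. Estimation (rounds $1$ to $r$).** Obtain $\hat h$ from Lemma 5. In parallel and independently, obtain labels and a matrix $M$ from LABEL$(\eta)$.

**2. Simulation (no tosses).** Run $\mathcal A$ on an imaginary input drawn uniformly from $\Omega_{\hat h}$. Tag its transcript with $s_i=\lceil\sigma_i+\ln q\rceil$. Let $\tau$ be the resulting tagged view and $Y$ its table. Output the transcript.

**3. Planning (no tosses).** The *pool* $c_0$ is the largest class of depth at most $2D$, with ties broken by a fixed rule. For each cell of $\mathcal C$, draw $U_{cb}$ independently and uniformly from $\{w+1,\dots,2w\}$, and put $V_{cb}=Y_{cb}-U_{cb}$. A cell $(c,b)$ is *bulk* if it lies in $\mathcal C$, $c\ne c_0$ and $V_{cb}\ge w$.

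The *entrance test* of class $c$ has strength $\ln(1/\eta)+4s(c)$. Let $\Gamma_c(b,a)$ be $M(b,a)$ times the probability that this test returns $a$ on a coin of type $b$. Set $u_{ca}=0$ on non-bulk cells, and determine the remaining $u_{ca}$ from
$$\hat h_b\sum_a\Gamma_c(b,a)\,u_{ca}=V_{cb}\qquad\text{for every bulk cell }(c,b).\tag{3}$$
Call (3) *admissible* if it has a unique solution, this solution is nonnegative, and $\sum_cu_{ca}\le1$ for all $a$. If it is not admissible, set all $u_{ca}=0$. Put
$$u_{*a}=\min\Big\{1-\sum_cu_{ca},\ \frac{B}{\hat h_a+1}\Big\}.$$

**4. Testing (round $r+1$).** Treat the real coins independently. A coin with label $a$ is nominated to class $c$ with probability $u_{ca}$, is *certified* with probability $u_{*a}$, and is otherwise left alone. A nominated coin takes the entrance test and joins the class if the result equals its label. A certified coin takes a test of strength $2\ln n$, whose result we treat as its type.

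**5. Matching (no tosses).** For $b\ne a$, let $\mu_{cba}=\hat h_b\Gamma_c(b,a)u_{ca}$, and let $\hat W_{cba}$ be a nearest integer to $\mu_{cba}$. For $c\ne c_0$, estimate the number of type-$b$ coins that joined $c$ by
$$\hat Z_{cb}=\#\{\text{coins with label }b\text{ that joined }c\}+\sum_{a\ne b}(\hat W_{cba}-\hat W_{cab}).$$
For every $c\ne c_0$ and every $b$, add $Y_{cb}-\hat Z_{cb}$ certified coins of type $b$ to class $c$. Put all remaining coins in the pool. Each class $c$ now has $m_c$ real coins. If these additions are impossible, use any partition with these sizes.

Output a uniformly random permutation $\pi$ among those that send the imaginary coins of each class to the real coins of that class.

---

#### 2.1.2. ANALYSIS

We use two facts about arbitrary views, both proved in Appendix A. The first says that a set of lightly examined coins is unlikely to be very pure.

**Lemma 7 (Switching)** *Let $\tau$ be a view, let $a\ne b$, and let $\kappa>0$. Let $S$ be a set of coins determined by $\tau$ such that $L_i^\tau(a)\le\kappa L_i^\tau(b)$ for all $i\in S$. If $S_a$ and $S_b$ count the coins of types $a$ and $b$ in $S$, then*
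$$\mathbb E_h\Big[\frac{S_a}{S_b+1}\Big]\le\frac{\kappa h_a}{h_b+1}.$$

The second says that changes to the table are undetectable if they are small compared with the square roots of its entries. The changes may depend on a blurred copy of the table.

**Lemma 8 (Shifting)** *Let $\tau$ be a tagged view with table $Y$. Let $\mathcal C$ be a fixed finite set of cells, possibly empty, and let $w$ be a positive integer. Let $V=Y|_{\mathcal C}-U$, where $U$ is independent and uniform on $\{w+1,\dots,2w\}^{\mathcal C}$.*

*Let $h,h'$ be histograms. Let $\xi$ be a finitely supported integer table with zero row sums and column sums $h'-h$, which is a function of $\tau$, $V$ and independent randomness. Put*
$$\chi=\sum_{c,b}\frac{\xi_{cb}^2}{Y_{cb}+1}.$$
*Then the distance between the law of $(\tau,Y+\xi)$ under $\Pr_h$ and the law of $(\tau,Y)$ under $\Pr_{h'}$ is at most*
$$4\Big(\mathbb E_h\min\{1,\chi\}+\frac{2|\mathcal C|\sqrt n}{w}\Big)^{1/2}.$$

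Fix the real input $x$, with histogram $h$. Condition on two good pilots and on a value of $\hat h$ that satisfies (2). This excludes probability $O(1/K)+o(1)$. The labels used in Step 4 still have the law described in Lemma 4. By (2) and integrality,
$$\tfrac34\hat h_a\le h_a\le2\hat h_a,\qquad(\hat h_a-h_a)^2\le3\eta\hat h_a.\tag{4}$$
By Lemma 4,
$$\Gamma_c(a,a)=1-O(\eta),\qquad\Gamma_c(b,a)=O\Big(\eta e^{-4s(c)}\,\frac{h_a+1}{n}\Big)\quad(b\ne a).\tag{5}$$

Let $\mathcal G$ be the event that the imaginary run satisfies $\sum_is_i\le Dn$ and
$$Y_{ca}(\hat h_b+1)\le Ke^{2s(c)}(Y_{cb}+1)\,\hat h_a\qquad\text{for all }c,a,b.\tag{6}$$
The first condition fails with probability $O(1/K)$, by Lemma 6(b) and Markov's inequality. For $a=b$, (6) follows from $Y_{ca}\le\hat h_a$. For $a\ne b$, Lemma 7 with $\kappa=e^{s(c)}$ shows that it fails with probability at most $e^{-s(c)}/K$. There are $q$ classes of each depth, so $\Pr(\mathcal G)\ge1-O(1/K)$.

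On $\mathcal G$, at least $n/2$ coins have depth at most $2D$, and hence $m_{c_0}\ge n/(4qD)$. Summing (6) over $a$ shows that the pool holds a share of every type:
$$Y_{c_0b}+1\ge\rho(\hat h_b+1)\qquad\text{for all }b.\tag{7}$$

In the next three claims we condition on any value of $(\tau,Y,U)$ in $\mathcal G$.

**Claim 1** *The system (3) is admissible, and $u_{ca}\le2Y_{ca}/\hat h_a$ on bulk cells.*

**Proof** Fix a class $c$. For its bulk cells put $y_a=V_{ca}/\hat h_a>0$. A bulk cell satisfies $Y_{cb}+1\le4V_{cb}$, so (6) gives $y_a\le4Ke^{2s(c)}y_b$.

Substitute $u_{ca}=y_az_a$. The equations for row $c$ become
$$\sum_a\Gamma_c(b,a)\frac{y_a}{y_b}z_a=1,$$
where $a$ and $b$ range over the bulk cells of the row. By (5), the matrix of this system differs from the identity by $O(K\eta)$ in each entry, and its dimension is at most $q$. The solution is therefore unique, and $z_a=1\pm O(K\eta)$. This gives nonnegativity and the stated bound.

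If column $a$ contains a bulk cell, then $U_{ca}\ge1$ and (7) give
$$\sum_{c:\,(c,a)\text{ bulk}}V_{ca}\le\hat h_a-Y_{c_0a}-1\le(1-\rho)\hat h_a.$$
Since $K\eta=\rho/K$, we obtain $\sum_cu_{ca}\le(1+O(\rho/K))(1-\rho)\le1$. ∎

For $c\ne c_0$, let $Z_{cb}$ be the true number of type-$b$ coins that join $c$ in Step 4. Define the *error table*
$$\xi_{cb}=Z_{cb}-\hat Z_{cb}\quad(c\ne c_0),\qquad\xi_{c_0b}=h_b-\hat h_b-\sum_{c\ne c_0}\xi_{cb}.$$
It is defined whether or not $\mathcal G$ holds, and it always has zero row sums and column sums $h-\hat h$. Define $\chi$ from it as in Lemma 8.

**Claim 2** $\mathbb E\chi=O(1/K)$.

**Proof** For $b\ne a$, let $W_{cba}$ count the coins of type $b$ and label $a$ that join $c$, and put $\zeta_{cba}=W_{cba}-\hat W_{cba}$. Then
$$\xi_{cb}=\sum_{a\ne b}(\zeta_{cba}-\zeta_{cab})\qquad(c\ne c_0).$$
The variable $W_{cba}$ is binomial with parameters $h_b$ and $\Gamma_c(b,a)u_{ca}$. Adding its variance and squared bias, and using (4), gives $\mathbb E(W_{cba}-\mu_{cba})^2\le3\mu_{cba}$. Since $W_{cba}$ is an integer, $|\zeta_{cba}|\le2|W_{cba}-\mu_{cba}|$. Thus $\mathbb E\zeta_{cba}^2\le12\mu_{cba}$.

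If $(c,a)$ is not bulk, then $\mu_{cba}=0$. Otherwise (5) and Claim 1 give
$$\mu_{cba}=O(\eta e^{-4s(c)})\cdot\frac{(h_a+1)\,\hat h_b\,Y_{ca}}{n\,\hat h_a}.$$
The fraction is at most $3Y_{ca}$, because $\hat h_b\le n$ and $h_a+1\le3\hat h_a$. It is also at most $2Ke^{2s(c)}(Y_{cb}+1)$, by (6) and $h_a+1\le2n$. Hence
$$\mu_{cba}=O(K\eta e^{-2s(c)})\,(\min\{Y_{ca},Y_{cb}\}+1).\tag{8}$$

It follows that $\mathbb E\xi_{cb}^2=O(K\eta e^{-2s(c)})(Y_{cb}+1)$ for $c\ne c_0$. These rows contribute $O(K\eta)$ to $\mathbb E\chi$.

For the pool, use the triangle inequality in $L^2$ together with (4), $Y_{cb}\le\hat h_b$ and $\sum_ce^{-s(c)}=O(1)$. This gives $\mathbb E\xi_{c_0b}^2=O(K\eta)(\hat h_b+1)$. By (7), the pool contributes $O(K\eta/\rho)=O(1/K)$. ∎

**Claim 3** *With probability $1-O(1/K)-o(1)$, the additions in Step 5 are possible and the final table of the real coins is $Y+\xi$.*

**Proof** Call a coin *lost* if its label is wrong or if it fails an entrance test. The following events hold simultaneously with the stated probability.

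- **(E1)** $\chi\le1/8$. This follows from Claim 2, and implies $|\xi_{cb}|\le\sqrt n$ for all cells.
- **(E2)** All certification tests are correct. Each errs with probability at most $n^{-2}$.
- **(E3)** For each $b$, at most $\rho(\hat h_b+1)/2$ coins of type $b$ are lost. The expected number is $O(\eta\hat h_b)$, so Markov's inequality applies.
- **(E4)** Every bulk cell has $|Z_{cb}-V_{cb}|\le w/2$. By (3), $Z_{cb}$ is binomial with parameters $h_b$ and $V_{cb}/\hat h_b$. By (4), its mean is within $\sqrt n$ of $V_{cb}$. Apply Hoeffding's inequality and a union bound over $\mathcal C$.
- **(E5)** For each $b$ with $u_{*b}=B/(\hat h_b+1)$, at least $B/4$ coins of type $b$ are certified. Here $\hat h_b+1\ge B$, so the expected number is at least $h_bM(b,b)B/(\hat h_b+1)\ge B/2$. Apply a Chernoff bound.

We first bound the demands $Y_{cb}-\hat Z_{cb}$, for $c\ne c_0$. In a bulk cell, (E1) and (E4) give $|\hat Z_{cb}-V_{cb}|\le w$, so the demand lies in $[0,3w]$. In a non-bulk cell, (8) gives
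$$0\le\hat Z_{cb}=\sum_{a\ne b}\hat W_{cba}\le2\sum_{a\ne b}\mu_{cba}<Y_{cb}+1,$$
so the demand lies in $[0,Y_{cb}]$. If such a cell belongs to $\mathcal C$, then $Y_{cb}<3w$. The cells outside $\mathcal C$ hold at most $Dn/\ln n$ imaginary coins in total. Thus all demands are nonnegative, and their sum is at most $3w|\mathcal C|+Dn/\ln n\le B/4$.

Now consider the supply of type $b$. If $u_{*b}=B/(\hat h_b+1)$, it suffices by (E5). Otherwise every coin with label $b$ is nominated or certified. Every coin of type $b$ then joins a class, is certified, or is lost. Supply minus demand is at least
$$\Big(h_b-\sum_{c\ne c_0}Z_{cb}-\mathrm{lost}_b\Big)-\sum_{c\ne c_0}(Y_{cb}-\hat Z_{cb})=Y_{c_0b}+\xi_{c_0b}-\mathrm{lost}_b.$$
By (E1), $|\xi_{c_0b}|<(Y_{c_0b}+1)/2$. By (E3) and (7), $\mathrm{lost}_b\le(Y_{c_0b}+1)/2$. The right side is therefore an integer greater than $-1$, and the supply suffices.

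By (E2), each cell outside the pool ends with $Z_{cb}+Y_{cb}-\hat Z_{cb}=Y_{cb}+\xi_{cb}$ coins. The column sums then force the same formula in the pool. ∎

**Proof** [of Theorem 3] The pool, the probabilities in Step 4 and the numbers $\hat W_{cba}$ depend on the imaginary run only through $(\tau,V)$. Hence $\xi$ is a function of $(\tau,V)$ and of randomness independent of $(\tau,Y,U)$. This is the purpose of blurring $Y$. Its exact entries affect only the addition of certified coins, which creates no further error.

Apply Lemma 8 with the histograms $\hat h$ and $h$, in that order. Claim 2 and the bound on $\Pr(\mathcal G)$ give $\mathbb E\min\{1,\chi\}=O(1/K)$, and $|\mathcal C|\sqrt n/w=o(1)$. Let $Y'$ be the final table of the real coins. By Claim 3, the law of $(\tau,Y')$ is within $O(K^{-1/2})+o(1)$ of the law of $(\tau,Y)$ under $\Pr_h$.

Given $(\tau,Y')$, the vector $x\circ\pi$ is uniform among the inputs with table $Y'$. Under $\Pr_h$, the input is likewise uniform given the tagged view and its table, because $\prod_i\lambda_{c_i}(X_i)$ depends only on the table. The same distance bound therefore holds for $(\tau,x\circ\pi)$. Discarding the tags cannot increase it.

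It remains to bound the cost. Given good pilots, Step 1 costs $O(Dn+n\,\mathrm{ilog}^{(r)}(n))$ units in expectation. The expected number of coins with label $a$ is $O(\hat h_a+1)$. On $\mathcal G$, Claim 1 shows that $O(Y_{ca})$ of them are nominated to $c$ in expectation. The expected cost of Step 4 on $\mathcal G$ is thus
$$O\Big(\sum_cm_c\big(\ln(1/\eta)+s(c)\big)+B\ln n\Big)=O(Dn)$$
units.

Stop before any round that would take the total cost above $K$ times the sum of these bounds, and choose the remaining outputs arbitrarily. By Markov's inequality this adds $O(1/K)+o(1)$ to the distance, and it makes (1) a worst-case bound. Taking $K$ and then $n$ large enough completes the proof. ∎

### 2.2. A Lower Bound for Symmetric Coin Problems

Both parts of Theorem 1 are tight, even for two fixed biases.

**Theorem 9** *Let the biases be $1/3$ and $2/3$, and fix $r\ge2$. There are a counting problem COUNT and a symmetric problem PURIFY such that:*

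1. *both can be solved adaptively, with any fixed positive error, using $O(n\,\mathrm{ilog}^{(r+1)}(n))$ tosses;*
2. *every $r$-round $\frac13$-error algorithm for COUNT uses $\Omega(n\,\mathrm{ilog}^{(r)}(n))$ tosses;*
3. *every $(r+1)$-round $\frac13$-error algorithm for PURIFY uses $\Omega(n\,\mathrm{ilog}^{(r)}(n))$ tosses.*

In PURIFY, the number of heavy coins specifies whether one must output a large, mildly pure set or a small, very pure set. A cheap algorithm cannot learn this number in $r$ rounds. Its last round must then prepare for most of the possibilities at once.

#### 2.2.1. PROOF OF THEOREM 9

Call type 1 (bias $1/3$) *light* and type 2 (bias $2/3$) *heavy*. Write $\Pr_k$ when the input is uniform among those with $k$ heavy coins. Let $\Lambda=\mathrm{ilog}^{(r)}(n)$, and put
$$J=\lfloor\Lambda/2\rfloor,\quad k=\lceil\sqrt n\rceil,\quad g=\lfloor\sqrt k/\Lambda^2\rfloor,\quad k_j=k+jg,\quad z_j=2^{J+j}\qquad(j\in[J]).$$
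Since $r\ge2$, we have $z_j\le2^\Lambda\le(\ln n)^{\ln2}$. Both $z_j$ and $ke^{-z_j}$ tend to infinity, uniformly in $j$.

**The problems.** The input is promised to have $k_j$ heavy coins for some $j\in[J]$.

- COUNT: output $j$.
- PURIFY: output a set of $\lceil n/z_j\rceil$ coins, at most $ke^{-z_j}$ of which are heavy.

For part 1, apply Lemma 5 with $r+1$ rounds and $\eta=\Lambda^{-5}$. With probability $1-o(1)$ it estimates $k_j$ with error less than $g/2$, which determines $j$. Given a good pilot, the expected cost is $O(n\ln\Lambda)$, and truncation makes this a worst-case bound at any fixed error.

Then test $2\lceil n/z_j\rceil$ coins with strength $2z_j$, at cost $O(n)$. The expected number of heavy coins declared light is at most $2ke^{-2z_j}$. By Markov's inequality, with probability $1-o(1)$ at least half of the tested coins are declared light, and at most $ke^{-z_j}$ of these are heavy. This solves PURIFY.

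For parts 2 and 3, suppose that an algorithm uses $T\le\gamma n\Lambda$ tosses, where $\gamma=10^{-5}$. By averaging, we may assume that it is deterministic and succeeds with probability at least $2/3$ when $j$ is uniform and the input is drawn from $\Pr_{k_j}$.

**Claim 4** *For every $j\in[J]$, the transcripts of the first $r$ rounds under $\Pr_k$ and under $\Pr_{k_j}$ are within distance $1/10$.*

**Proof** Put $\theta_0=0$ and $\theta_t=\Lambda_t/10$ for $t\in[r]$. Let $E_{i,t}$ be the event that coin $i$ gets at most $\theta_{t-1}$ tosses in the first $t-1$ rounds and more than $\theta_t$ tosses in the first $t$ rounds.

This event is determined by the first $t-1$ rounds. Changing coin $i$ from heavy to light therefore changes its probability by a factor of at most $2^{\theta_{t-1}}$. Summing over inputs, and using $\binom n{k-1}/\binom nk=k/(n-k+1)$, gives
$$\sum_i\Pr\nolimits_k(E_{i,t},\ i\text{ heavy})\le\frac{2^{\theta_{t-1}}k}{n-k+1}\sum_i\Pr\nolimits_{k-1}(E_{i,t})\le\frac{2^{\theta_{t-1}}k}{n-k+1}\cdot\frac T{\theta_t}.$$
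For $t=1$ this is at most $(10\gamma+o(1))k$. For $t\ge2$ it is $o(k)$, because $\Lambda_t=e^{\Lambda_{t-1}}$ and $\Lambda\le\Lambda_{t-1}$. So with probability at least $1-20\gamma-o(1)$ under $\Pr_k$, at least $k/2$ heavy coins get at most $\theta_r=\frac1{10}\ln n$ tosses in the first $r$ rounds. These coins have spread at most $\frac1{10}\ln n$.

Let $s^*=\lceil\frac15\ln n\rceil$, and tag the $r$-round transcript with $s_i=\max\{s^*,\lceil\sigma_i+\ln2\rceil\}$. By Lemma 6(a), each of those heavy coins falls in the class $c=(s^*,2)$ with probability $1-o(1)$. Lemma 7 also gives
$$\mathbb E_k\Big[\frac{Y_{c2}}{Y_{c1}+1}\Big]\le\frac{e^{s^*}k}{n-k+1}=o(1).$$
Hence $Y_{c1}+1\ge Y_{c2}\ge k/4$ with probability at least $1-20\gamma-o(1)$.

Apply Lemma 8 with $\mathcal C=\emptyset$, $\xi_{c2}=-\xi_{c1}=jg$, and all other entries of $\xi$ zero. On the event just described, $\chi\le8(Jg)^2/k=o(1)$. The distance is at most $4\sqrt{20\gamma+o(1)}<1/10$. ∎

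Part 2 follows, since an $r$-round algorithm outputs the correct $j$ with probability at most $1/J+1/10$.

For part 3, let $N_i$ be the total number of tosses of coin $i$. Let $F_j$ be the event that at least $n/(4z_j)$ coins have $N_i>z_j$.

**Claim 5** *Under $\Pr_{k_j}$, the probability that the algorithm solves PURIFY while $F_j$ fails is $o(1)$, uniformly in $j$.*

**Proof** Let $S$ be the set of output coins with $N_i\le z_j$. By Lemma 7,
$$\mathbb E_{k_j}\Big[\frac{S_1}{S_2+1}\Big]\le\frac{2^{z_j}n}{k}.$$
On the event in question, $S_2+1\le2ke^{-z_j}$ and $S_1\ge3n/(4z_j)-k\ge n/(2z_j)$. Markov's inequality bounds its probability by $4z_j(2/e)^{z_j}=o(1)$. ∎

The algorithm has $r+1$ rounds, so every $F_j$ is determined by the first $r$ rounds. Claims 4 and 5 give
$$\sum_j\Pr\nolimits_k(F_j)\ge\big(\tfrac23-\tfrac1{10}-o(1)\big)J\ge J/2.$$
On the other hand, the $z_j$ double with $j$, so every run satisfies
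$$\frac n4\sum_j\mathbf 1[F_j]\le\sum_i\ \sum_{j:\,z_j<N_i}z_j\le2T.$$
Taking expectations gives $T\ge nJ/16>\gamma n\Lambda$, a contradiction. This proves Theorem 9. ∎

## 3. Problems Without Symmetry

For fixed biases, one round of $O(n\log n)$ tosses learns the entire input. Without symmetry, this can remain optimal for polynomially many rounds, even when full adaptivity needs only $O(n)$ tosses.

**Proposition 10** *Let the biases be $1/3$ and $2/3$. There is a total Boolean function of $n$ coins that can be computed with $O(n)$ tosses and error $o(1)$, but for which every $\frac13$-error algorithm with $o(n^{1/4})$ rounds uses $\Omega(n\log n)$ tosses.*

**Proof** Take $m=\lfloor n^{1/4}\rfloor$ layers, each with nodes indexed by $\mathbb F_2^d$, where $\ln n\le2^d<2\ln n$. Each node owns $z=\lfloor n/(m2^d)\rfloor\ge n^{0.7}$ coins, whose types form a vector $y\in\mathbb F_2^z$.

Fix an $md\times z$ binary matrix $G$ in which every nonempty sum of rows has weight at least $z/4$. A random matrix works, since $2^{md}e^{-z/8}<1$. The *value* of a node is $Gy$, read as $m$ strings of $d$ bits.

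Define a path by $v_1=0$, and let $v_{i+1}$ be the sum of the $i$-th strings of the nodes $v_1,\dots,v_i$ in layers $1,\dots,i$. The function is the first bit of $v_{m+1}$. Following the path requires tests of strength $2\ln n$ on at most $n/2^d$ coins, which costs $O(n)$ tosses.

Now consider a deterministic $r$-round algorithm with at most $(n\ln n)/640$ tosses, on a uniformly random input. Call a node *open* once it has received more than $(z\ln n)/80$ tosses. For the analysis, reveal the coins of all open nodes at the end of each round. The posterior remains a product distribution over the coins.

In an unopened node, at most $z/8$ coins have received more than $\frac1{10}\ln n$ tosses. Each other coin satisfies $|\mathbb E(-1)^{y_i}|\le1-n^{-0.1}$ in the posterior. Every nontrivial Fourier coefficient of the law of its value is thus at most $(1-n^{-0.1})^{z/8}$ in absolute value. So the value is within distance $2^{md}e^{-n^{0.6}/8}\le e^{-\sqrt n}$ of uniform.

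The *frontier* is the first layer $i$ whose path node is unopened, and it is determined by the revealed information. Given all other nodes, strings $i,\dots,m$ of that node are in bijection with $(v_{i+1},\dots,v_{m+1})$. This tuple is therefore also within $e^{-\sqrt n}$ of uniform.

Call a layer *crowded* if more than half of its nodes are open, counting those opened in the current round. The budget allows at most $m/2$ layers ever to become crowded. In a single round, the frontier passes the $j$-th subsequent uncrowded layer with probability at most $2^{-j}+e^{-\sqrt n}$. It therefore passes at most 3 uncrowded layers per round in expectation.

Hence the whole path is open at the end with probability at most $6r/m=o(1)$. Otherwise the value of the function is nearly uniform in the posterior. The success probability is at most $1/2+o(1)$. ∎

## 4. Conclusion

For coins with biases from a fixed known list, $\log^* n$ rounds give the full power of adaptivity on every symmetric problem, up to a constant factor in tosses and an arbitrarily small constant in error. The iterated-logarithm charge that Agarwal et al. (2017) found for the most biased coins is the largest that any counting problem incurs. General symmetric problems incur the same charge with one more round, and that round cannot be removed.

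Our simulation uses the exact biases to compensate for its own mistakes, and its constants depend on the number of types. It remains open how the number of rounds behaves when the list of biases grows with $n$, or when each bias is known only to lie in one of several separated intervals.

## Appendix A. Tools for Analyzing Views

**Proof** [of Lemma 6] (a) Fix a coin $i$, and write $L=L_i^\tau$ and $s=s_i$. Put
$$\bar\omega=\frac{\sum_bL(b)}{1+(q-1)e^{-s}},\qquad\omega_a=\frac{L(a)-e^{-s}\bar\omega}{1-e^{-s}}.$$
Since $e^{-s}\bar\omega\le qe^{\sigma_i-s}\min_bL(b)\le\min_bL(b)$, all $\omega_a$ are nonnegative. Direct calculation gives $\sum_a\omega_a=\bar\omega$ and $L=\sum_a\omega_a\lambda_{(s,a)}$.

Choose tag $a$ with probability $\omega_a\lambda_{(s,a)}(x_i)/L(x_i)$, independently for each coin. In the joint law, the factor $L(x_i)$ is replaced by $\omega_a\lambda_{(s,a)}(x_i)$, and $\omega_a$ is absorbed into $\alpha$. A wrong tag has probability at most $e^{-s}\bar\omega/L(x_i)\le qe^{\sigma_i-s}$.

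(b) Let $N_i$ be the number of tosses of coin $i$, and let $\ell_{ib}=\ln(L_i^\tau(x_i)/L_i^\tau(b))$. The Kullback–Leibler divergence between any two of the coin distributions is $O(\Delta^2)$. Wald's identity gives $\mathbb E\ell_{ib}=O(\Delta^2)\,\mathbb EN_i$.

Also $\mathbb Ee^{-\ell_{ib}}=1$, since this is the total probability of all transcripts when $x_i$ is replaced by $b$. The negative part of $\ell_{ib}$ therefore has mean at most 1, and $\mathbb E|\ell_{ib}|\le O(\Delta^2)\,\mathbb EN_i+2$. Now use $\sigma_i\le\sum_b|\ell_{ib}|$ and sum over $i$. ∎

**Proof** [of Lemma 7] We may assume $h_a\ge1$. Let $h'$ be obtained from $h$ by moving one coin from type $a$ to type $b$.

For fixed $\tau$, consider pairs $(x,i)$ with $x\in\Omega_h$, $i\in S$ and $x_i=a$. Changing $x_i$ to $b$ maps them bijectively to pairs $(x',i)$ with $x'\in\Omega_{h'}$, $i\in S$ and $x'_i=b$. We have $\Pr(\tau\mid x)\le\kappa\Pr(\tau\mid x')$ and $S_b(x')=S_b(x)+1$. Therefore
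$$\mathbb E_h\Big[\frac{S_a}{S_b+1}\Big]\le\frac{\kappa}{|\Omega_h|}\sum_\tau\sum_{x'\in\Omega_{h'}}\ \sum_{i\in S:\,x'_i=b}\frac{\Pr(\tau\mid x')}{S_b(x')}\le\kappa\frac{|\Omega_{h'}|}{|\Omega_h|}=\frac{\kappa h_a}{h_b+1}.\qquad∎$$

**Proof** [of Lemma 8] By convexity of the distance and concavity of the square root, we may fix the independent randomness. Then $\xi$ is a function of $(\tau,V)$. Let $Q=\{w+1,\dots,2w\}^{\mathcal C}$.

Let $Y$ be a nonnegative table with row sums $m_c$ and column sums $g$. The probability of $(\tau,V,Y)$ under $\Pr_g$ is
$$F(\tau,V,Y)=\alpha(\tau)\,\frac{\prod_bg_b!}{n!}\,\prod_cm_c!\ \prod_{c,b}\frac{\lambda_c(b)^{Y_{cb}}}{Y_{cb}!}\cdot\frac{\mathbf 1[Y|_{\mathcal C}-V\in Q]}{|Q|}.$$
Set $F=0$ if $Y$ has a negative entry. Under $\Pr_h$, define
$$R_\pm=\frac{F(\tau,V,Y\pm\xi)}{F(\tau,V,Y)}.$$
For fixed $(\tau,V)$, each of the two shifts is injective. The shifted tables have the fixed column sums $h\pm(h'-h)$, and $F$ has total mass at most 1 on tables with fixed column sums. Hence $\mathbb E_hR_\pm\le1$.

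Suppose that $\chi<1$. Then $\xi_{cb}^2\le Y_{cb}$, so $|\xi_{cb}|\le\min\{Y_{cb},\sqrt n\}$. Suppose also that every coordinate of $U$ stays in $\{w+1,\dots,2w\}$ when changed by an integer of absolute value at most $\sqrt n$. This second condition fails with probability at most $2|\mathcal C|\sqrt n/w$.

Under these two conditions, the indicators in $R_+R_-$ equal 1 and the powers of $\lambda_c$ cancel. For integers $0\le t\le y$ we have
$$1\ \ge\ \frac{y!^2}{(y+t)!\,(y-t)!}=\prod_{i=1}^t\Big(1-\frac t{y+i}\Big)\ \ge\ 1-\frac{t^2}{y+1}.$$
Apply the left inequality to the column sums and the right inequality to the cells. This gives $R_+R_-\ge1-\chi$.

Let $\theta=\mathbb E_h\min\{1,\chi\}+2|\mathcal C|\sqrt n/w$. We have shown that $\mathbb E_h(R_+R_-)^{1/4}\ge1-\theta$. By the AM–GM inequality,
$$\mathbb E_h\big(1-\sqrt{R_+}\big)^2+\mathbb E_h\big(1-\sqrt{R_-}\big)^2\le4-4\,\mathbb E_h(R_+R_-)^{1/4}\le4\theta.$$
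The distance between the law of $(\tau,V,Y+\xi)$ under $\Pr_h$ and the law of $(\tau,V,Y)$ under $\Pr_{h'}$ equals
$$\mathbb E_h\max\{1-R_+,0\}\le2\,\mathbb E_h\big|1-\sqrt{R_+}\big|\le4\sqrt\theta.$$
Discarding $V$ proves the lemma. ∎

## Appendix B. Details of the Labeling and Counting Algorithms

**Overview.** We run one elimination process for each type. A rare type needs many rounds to remove its false positives. For a common type the process must stop early, since testing its true members strongly would be too expensive. The pilot decides when each process stops.

**Proof** [of Lemma 4] We have $\Lambda_{j+1}\le e^{\Lambda_j}$, with equality for $j\ge2$ because $r\le\log^* n$. In particular, $\sum_j1/\Lambda_j=O(1)$.

The pilot samples $\lceil\sqrt n\rceil$ coins with replacement and tests each with strength $2\ln n$. Let $f_a$ be the fraction of results equal to $a$. The pilot is *good* if $|f_a-h_a/n|\le n^{-1/5}$ for all $a$, which has probability $1-o(1)$ by Hoeffding's inequality. Let $a^*$ maximize $f_a$. Let $j_a$ be the least $j<r$ with $f_a\ge\Lambda_{j+1}^{-2}$, and let $j_a=r$ if there is no such $j$.

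The process for type $a$ starts with all coins. In round $j=1,\dots,j_a$, it gives each surviving coin a fresh test of strength $\ln(1/\eta)+2\Lambda_j$ and keeps the coin if the result is $a$. Round one does not depend on the pilot, so the two run together.

A coin that survives exactly one process gets that type as its label. Every other coin gets the label $a^*$. Given the pilot, the labels are independent, and their law $M$ can be computed from the biases.

Assume that the pilot is good. For $j<r$ we have $\Lambda_{j+1}\le\ln n$, and so $n^{-1/5}\le\frac12\Lambda_{j+1}^{-2}$. Together with $\Lambda_{r+1}=n$, this gives
$$\Lambda_{j_a+1}^{-2}\le\frac{2(h_a+1)}n,\qquad h_a\le\frac{2n}{\Lambda_{j+1}^2}\ \ (j<j_a),\qquad h_{a^*}\ge\frac n{2q}.\tag{9}$$

A test in round $j$ errs with probability at most $\eta\Lambda_{j+1}^{-2}$. A coin wrongly labeled $a\ne a^*$ must pass the last test of process $a$, so the first part of (9) gives the required bound on $M(b,a)$. A coin wrongly labeled $a^*$ must have had some test err. This has probability $O(\eta)$, which is $O(\eta h_{a^*}/n)$ by the last part of (9).

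Round one costs $O(n(\ln(1/\eta)+\Lambda_1))$ units. For $j<j_a$, the expected number of coins that survive round $j$ of process $a$ is at most $h_a+n\Lambda_{j+1}^{-2}\le3n\Lambda_{j+1}^{-2}$. The later rounds therefore cost
$$O\Big(\sum_{j<r}\frac{n\,(\ln(1/\eta)+\Lambda_{j+1})}{\Lambda_{j+1}^2}\Big)=O\big(n(\ln(1/\eta)+1)\big)$$
units in expectation. ∎

**Proof** [of Lemma 5] Condition on a good pilot. Let $g$ be the histogram of the labels, regarded as a row vector. Then $\mathbb Eg=hM$, and by Lemma 4,
$$\mathrm{Var}(g_a)\le h_a(1-M(a,a))+\sum_{b\ne a}h_bM(b,a)=O(\eta^3(h_a+1)).$$
The matrix $M$ is close to the identity and hence invertible. Put $\tilde h=gM^{-1}$ and $d=\tilde h-h$. The entries of $\tilde h$ sum to $n$, and
$$d_aM(a,a)=(g_a-\mathbb Eg_a)-\sum_{b\ne a}d_bM(b,a).$$

Let $\nu=\max_a\sqrt{\mathbb Ed_a^2/(h_a+1)}$. For $b\ne a$, Lemma 4 gives $\sqrt{h_b+1}\,M(b,a)=O(\eta^3\sqrt{h_a+1})$. Taking $L^2$ norms in the last display yields $\nu\le O(\eta^{3/2})+O(\eta^3)\nu$, and so $\nu=O(\eta^{3/2})$. By Markov's inequality, with probability $1-O(\eta)$ we have $|d_a|\le\eta\sqrt{h_a+1}$ for all $a$.

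For $a\ne a^*$, let $\hat h_a$ be a nearest nonnegative integer to $\tilde h_a$. This at most doubles the error. Let $\hat h_{a^*}=n-\sum_{a\ne a^*}\hat h_a$. Its error is $O(\eta\sqrt n)$, which is $O(\eta\sqrt{h_{a^*}})$ by (9). For small $\eta$, the vector $\hat h$ is therefore a histogram satisfying (2). Whenever the construction does not produce a histogram, output an arbitrary one. ∎
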